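# From Prediction to Control in Polynomial Time: A Monte-Carlo Agent for Arbitrary Environment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how to turn any sequence predictor into a reinforcement learning agent that provably explores and plans in polynomial time. The predictor is a black box that may depend on the whole history and need only be accurate along the agent's own life. No resets, features or planning oracle are used. Our regret bound holds in every environment. It depends on the redundancy of the predictor and on three parameters of the environment, but not on the number of percepts. With Context Tree Weighting as the predictor, we obtain an agent for prediction suffix tree environments whose experience and computation are polynomial in the size of the unknown trees, the cost of recovering from a mistake, and the number of action sequences in one memory window. We also show that the dependence of our best regret bound on redundancy, capacity and lifetime is optimal up to logarithms, and that agents which only sample from their model, as ρUCT does, need exponential time.

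**Keywords.** General Reinforcement Learning; AIXI; Context Tree Weighting; Exploration; Multilevel Monte-Carlo; Regret.

## 1 Introduction

Veness, Ng, Hutter, Uther and Silver [1] approximate the AIXI agent [2] by pairing a predictor, FAC-CTW, with a planner, ρUCT. Their guarantees for prediction are quantitative. Their guarantees for optimal behaviour are asymptotic and assume unlimited search. They leave open whether history-based Bayesian agents can explore with guarantees like those of R-max [3], which reaches near-optimal average reward with polynomial experience and computation. This paper constructs an agent with such a guarantee from any environment model, Bayesian or not.

**The Problem.** Suppose that a model $\xi$ predicts the true environment $\mu$ with cumulative excess log loss $R$. Two obstacles separate this from good behaviour. First, $\xi$ may be arbitrarily wrong about actions that the agent has not tried, and it supplies no confidence intervals. Second, even when $\xi=\mu$, expectimax search takes time exponential in the horizon.

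**The Main Result.** Let there be $A$ actions, and divide the agent's life into $T$ blocks of $n$ cycles. We describe an environment by three numbers.

- The *capacity* $C$ measures how many substantially different blocks can come next. A POMDP with $S$ states has $C\le SA^{2n}$, however many observations it has.
- The *span* $B$ bounds the long-term cost of a mistake.
- The *residual memory* $\delta$ measures the influence of events before the last block. It is zero in a stationary $n$-Markov environment.

For every $\mu$ and $\xi$, our first agent has regret
$$O\big(B\sqrt{CRT\ln T}+B\delta T\big)$$
and runs in polynomial time for each fixed $n$. Our second agent has regret
$$O\big(B(C^2R\ln T)^{1/3}\,T^{2/3}+B\delta T\big)$$
and runs in time polynomial in $T$, $A^n$ and the number of bits in a percept. Thus the exponential cost is paid in the length of the environment's memory, where it is unavoidable, and not in the planning horizon.

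**Imagined Counts.** When percepts never repeat, visit counts are useless. We instead add up the probabilities that the model assigned, at each past moment, to everything that could have happened in the next two blocks. These sums say both what the model predicts and where it has been tested. They also bound the importance weights needed for Monte-Carlo planning.

**Paper Organisation.** Section 2 gives the setting. Section 3 builds an optimistic model from imagined counts, and Section 4 shows how to plan with it. Section 5 proves the main theorem and applies it to FAC-CTW. Section 6 gives lower bounds. Section 7 discusses related work and limitations.

## 2 The Agent Setting

**Notation.** There are $A\ge2$ actions. A percept is a string of $k$ bits that includes a reward in $[0,1]$. An environment, or environment model, gives a distribution over the next percept after each history and action.

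Fix $n\ge1$ and $T\ge2$. A *block* is a string $a_1x_1\dots a_nx_n$ of actions and percepts, and $\mathcal W$ is the set of blocks. The cost $c(w)\in[0,1]$ of a block is one minus its average reward. From now on histories are strings of blocks. The agent's own history is $h_t=w_1\dots w_t$, with $h_0=\emptyset$.

We write $\rho(y\mid h)$ for the probability under $\rho$ of the percepts in $y$, given $h$ and the actions in $y$. A *plan* $\sigma$ is a deterministic policy for one block. We set $\sigma(y)=1$ if the actions in $y$ are those that $\sigma$ chooses, and $\sigma(y)=0$ otherwise. Then
$$\sum_y\sigma(y)\rho(y\mid h)=1,\qquad \sum_y\rho(y\mid h)=A^n. \tag{1}$$
The second identity follows by summing the first over the plans that ignore percepts.

**Value and Regret.** A history is *possible* if $\mu$ gives it positive probability. For a possible history $h$ of any length, let $V_t(h)$ be the least expected cost of the next $T-t+1$ blocks. Thus $V_{T+1}=0$ and
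$$V_t(h)=\min_\sigma\sum_y\sigma(y)\mu(y\mid h)\big(c(y)+V_{t+1}(hy)\big). \tag{2}$$
The regret is $\mathrm{Reg}:=\mathbb E\sum_{t\le T}c(w_t)-V_1(\emptyset)$. So $n\,\mathrm{Reg}$ is the reward lost relative to the best policy that knows $\mu$.

**Parameters of an Environment.** Let $\mathcal H(w)$ be the set of possible histories ending in $w$, or $\{\emptyset\}$ if there are none. After an impossible history ending in $w$, we define the next-block law of $\mu$ to be that after some member of $\mathcal H(w)$. Let $\mu^+(y\mid w)$ and $\mu^-(y\mid w)$ be the supremum and infimum of $\mu(y\mid h)$ over $h\in\mathcal H(w)$. Let $\nu(y)$ be its supremum over all possible $h$.

**Definition 1.** The *capacity* and *residual memory* of $\mu$ are
$$C:=A^n\sum_y\nu(y),\qquad \delta:=\max_{w,\sigma}\sum_y\sigma(y)\big(\mu^+(y\mid w)-\mu^-(y\mid w)\big).$$
A *span bound* is a number $B\in[1,T]$ with $|V_t(h)-V_t(h')|\le B$ for all $t$ and all possible $h,h'$.

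Every environment has these parameters, and $C\ge A^{2n}$ by (1). In the stationary ergodic $n$-Markov environments of [1], $\delta=0$. There $B$ can be chosen independently of $T$, since the agent can travel between any two windows in bounded expected time.

**Definition 2.** A model $\xi$ has *redundancy* at most $R\ge1$ if $\mathbb E\ln\frac{\mu(h_T)}{\xi(h_T)}\le R$ whenever $h_T$ is generated by $\mu$ and a deterministic policy.

**Model of Computation.** A query to $\xi$ returns the conditional probability of the next percept bit after a given string. Queries, arithmetic on real numbers and uniform random numbers have unit cost. We call the collection of all the agent's random numbers its *seed*.

## 3 Model Construction using Imagined Counts

**Epochs.** The agent divides its life into epochs of $m\le T$ blocks, the last possibly shorter. At the start of an epoch it fixes a plan $\sigma_t^w$ for every block $t$ of the epoch and every previous block $w\in\mathcal W$. These plans are represented implicitly, as described in Section 4. In the first epoch they all repeat one fixed action. We write $\sigma_t$ for the plan belonging to the actual previous block.

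The *greedy agent* always follows $\sigma_t$. The *$\varepsilon$-greedy agent* tosses a coin with bias $\varepsilon$ before each block. If coin $t$ or coin $t-1$ shows heads, block $t$ is *exploratory* and uses a fresh uniformly random action string. Otherwise the agent follows $\sigma_t$.

**The Counts.** Masks record which predictions are put to the test. For the greedy agent, let $\chi_t(w):=\sigma_t(w)$ and $\chi_t(w,y):=\sigma_{t+1}^w(y)$. For the $\varepsilon$-greedy agent, let both equal $1$. For either agent, if $t$ ends an epoch we instead set $\chi_t(w,y):=0$. Define
$$p_t(w):=\chi_t(w)\,\xi(w\mid h_{t-1}),\qquad \omega_t(w,y):=p_t(w)\,\chi_t(w,y).$$

**Definition 3.** In an epoch other than the first, let $t$ range over all blocks of earlier epochs. Let $M(w)$ be the $m$-th largest of the numbers $p_t(w)$, and put
$$N(w,y):=\sum_t\omega_t(w,y),\qquad J(w,y):=\sum_t\omega_t(w,y)\,\xi(y\mid h_{t-1}w).$$
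The *optimistic model* of the epoch is
$$P(w,y):=\min\left\{\frac{J(w,y)}{N(w,y)+mM(w)},\ M(y)\right\},$$
with $P(w,\cdot):=0$ if $M(w)=0$.

We do not normalise $P$. Missing mass incurs no cost in planning, which draws the agent towards untested predictions.

**Theoretical Properties.** The prediction errors that matter are
$$e_t(w):=\chi_t(w)\Big(\sqrt{\xi(w\mid h_{t-1})}-\sqrt{\mu(w\mid h_{t-1})}\Big)^2,$$
$$d_t(w,y):=\omega_t(w,y)\Big(\sqrt{\xi(y\mid h_{t-1}w)}-\sqrt{\mu(y\mid h_{t-1}w)}\Big)^2 .$$
Let $\mathcal E:=\sum_{t\le T}\big(\sum_we_t(w)+\sum_{w,y}d_t(w,y)\big)$. For the greedy agent put $R':=R$ and $\varepsilon:=0$. For the $\varepsilon$-greedy agent put $R':=A^{2n}R/\varepsilon$.

**Lemma 1.** $\mathbb E\,\mathcal E\le7R'$.

*Proof.* Let
$$f_t:=\sum_{w,y}\chi_t(w)\chi_t(w,y)\Big(\sqrt{\xi(wy\mid h_{t-1})}-\sqrt{\mu(wy\mid h_{t-1})}\Big)^2 .$$
The identity $\sqrt p(\sqrt q-\sqrt{q'})=(\sqrt{pq}-\sqrt{p'q'})+\sqrt{q'}(\sqrt{p'}-\sqrt p)$ gives
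$$\sum_{w,y}d_t(w,y)\le2f_t+2\sum_we_t(w)\sum_y\chi_t(w,y)\,\mu(y\mid h_{t-1}w). \tag{3}$$

Given its seed, the agent is a deterministic policy. By the chain rule, the KL divergences between the laws of the next block under $\mu$ and $\xi$ have expected sum at most $R$. For the laws of the next two blocks, the expected sum is at most $2R$. Also $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ for distributions $p,q$.

For the greedy agent this gives $\mathbb E\sum_{t,w}e_t(w)\le R$ and $\mathbb E\sum_tf_t\le2R$. The inner sum in (3) is at most $1$.

For the $\varepsilon$-greedy agent, coin $t$ and the random action strings of blocks $t$ and $t+1$ are independent of $h_{t-1}$. They force the actions of a given $w$ with probability $\varepsilon A^{-n}$, and those of a given $wy$ with probability $\varepsilon A^{-2n}$. Hence the two bounds become $A^nR/\varepsilon$ and $2A^{2n}R/\varepsilon$. The inner sum in (3) is at most $A^n$.

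In both cases $\mathbb E\,\mathcal E\le(1+4+2)R'$. ∎

We next compare $P$ with $\mu$. In a given epoch, let $d(w,y)$ be the sum of $d_t(w,y)$ over earlier epochs, and put
$$s(w):=\frac{\sum_yd(w,y)}{mM(w)},\qquad b(w,y):=\frac{mM(w)}{N(w,y)+mM(w)} .$$
If $M(w)=0$, set $s(w):=0$ and $b(w,y):=1$. Individual values of $s$ may be large, but
$$\sum_wM(w)s(w)\le\mathcal E/m. \tag{4}$$

**Lemma 2.** *For every $w$, every $h\in\mathcal H(w)$ and every plan $\sigma$,*
$$\sum_y\sigma(y)\big(P(w,y)-\min\{\mu(y\mid h),M(y)\}\big)_+\le s(w)+\delta, \tag{5}$$
$$\sum_y\sigma(y)\big(\mu(y\mid h)-P(w,y)\big)_+\le s(w)+\delta+\sum_y\sigma(y)\Big[2\mu^+(y\mid w)b(w,y)+\big(\mu(y\mid h)-M(y)\big)_+\Big]. \tag{6}$$

*Proof.* Both claims are immediate if $M(w)=0$. Otherwise fix $y$, drop the arguments $(w,y)$, and write $r=mM(w)$. Let
$$\bar\mu:=\frac1N\sum_t\omega_t\,\mu(y\mid h_{t-1}w),$$
with $\bar\mu:=\mu^+$ if $N=0$. Then $\mu^-\le\bar\mu\le\mu^+$. The Euclidean triangle inequality gives $|\sqrt J-\sqrt{N\bar\mu}|\le\sqrt d$. For $N>0$, the Cauchy–Schwarz inequality therefore gives
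$$J\le(N+r)\Big(\bar\mu+\frac dr\Big),\qquad N\bar\mu\le(N+r)\Big(\frac JN+\frac dr\Big).$$
Divide the first inequality by $N+r$ and multiply the second by $N/(N+r)^2$. Since $(1-b)^2\ge1-2b$,
$$(1-2b)\bar\mu-\frac dr\ \le\ \frac J{N+r}\ \le\ \bar\mu+\frac dr .$$
This also holds when $N=0$. Now take the minimum with $M(y)$, use $|\bar\mu-\mu(y\mid h)|\le\mu^+-\mu^-$, and sum against $\sigma$. ∎

The last lemma of this section bounds the total amount of novelty that the agent meets. For $t$ after the first epoch, with $M$ and $b$ taken from the epoch of $t$, define
$$\kappa_t:=\sum_w\sigma_t(w)\,\big|\mu(w\mid h_{t-1})-\xi(w\mid h_{t-1})\big|,\qquad o_t:=\sum_w\big(p_t(w)-M(w)\big)_+,$$
$$\beta_t:=\sum_{w:\,M(w)>0}\ \sum_y\omega_t(w,y)\,\mu^+(y\mid w)\,b(w,y).$$

**Lemma 3.** *If $\delta\le1$, then $\sum_t(\kappa_t+o_t+\beta_t)\le2\sqrt{T\mathcal E}+22(mC+A^n\mathcal E)\ln T$.*

*Proof.* Since $\sigma_t\le\chi_t$, Cauchy–Schwarz gives $\kappa_t\le2(\sum_we_t(w))^{1/2}$. Hence $\sum_t\kappa_t\le2\sqrt{T\mathcal E}$.

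Fix $w$ and let $\mathcal E_w:=\sum_te_t(w)$. We have $p_t(w)\le2\nu(w)+2e_t(w)$. So any $m$ or fewer of the numbers $p_t(w)$ sum to at most
$$\Lambda:=2m\nu(w)+2\mathcal E_w .$$

For a level $x\ge0$, at most $2m$ times $t$ satisfy $M(w)\le x<p_t(w)$. Indeed, consider the last such time. Its epoch has at most $m$ blocks, and fewer than $m$ times in earlier epochs have $p_t(w)>x$. Integrate this count over $x\in[0,2\nu(w)]$. The levels above $2\nu(w)$ contribute at most $2\mathcal E_w$. Summing over $w$ gives $\sum_to_t\le4mC+2\mathcal E$.

Now fix $y$ as well, and assume $\Lambda>0$, since otherwise $M(w)$ is always zero. Let $N_i$ be the value of $N(w,y)$ at the start of epoch $i$. Both $mM(w)$ and $N_{i+1}-N_i$ are at most $\Lambda$. Using $x\le2\ln(1+x)$ on $[0,1]$,
$$\sum_{t:\,M(w)>0}\omega_t(w,y)b(w,y)\le\Lambda\sum_i\frac{N_{i+1}-N_i}{\Lambda+N_i}\le2\Lambda\sum_i\ln\frac{\Lambda+N_{i+1}}{\Lambda+N_i}\le2\Lambda\ln(1+T).$$
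By (1), $\sum_y\mu^+(y\mid w)\le A^n(1+\delta)\le2A^n$. Therefore $\sum_t\beta_t\le8(mC+A^n\mathcal E)\ln(1+T)$. Adding the three bounds and using $T\ge2$ finishes the proof. ∎

## 4 Expectimax Approximation with Multilevel Monte-Carlo

**The Recursion.** The planner works backwards through an epoch $t_0,\dots,t_1$. It keeps its cost-to-go functions in a range of size $O(B)$ by occasionally subtracting a constant. Put $\Gamma:=B+7$, and let $U_{t_1+1}:=0$ for this epoch. Given $U_{t+1}$, define
$$Q_t(w,\sigma):=\sum_y\sigma(y)P(w,y)\big(c(y)+U_{t+1}(y)\big).$$
The planner supplies a function $\hat Q_t$, plans $\sigma_t^w$ and a shift $\lambda_t\in\{0,3\}$. It then sets
$$U_t(w):=\min\big\{B+6,\ (\hat Q_t(w)-\lambda_t)_+\big\}.$$
Thus $0\le c+U_{t+1}\le\Gamma$. Let $G_t:=\sum_wM(w)(\hat Q_t(w)-B-3)_+$.

**Definition 4.** Planning *succeeds* in an epoch if, for all its blocks $t$ and all $w$,
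$$\hat Q_t(w)\le\min_\sigma Q_t(w,\sigma),\qquad Q_t(w,\sigma_t^w)\le\hat Q_t(w)+1/T, \tag{7}$$
$$\lambda_t=0\ \Rightarrow\ G_t\le1,\qquad\lambda_t=3\ \Rightarrow\ G_t>1/2. \tag{8}$$

**Optimism.** Let $v_t$ be the infimum of $V_t$ over possible histories, and let $u_t:=V_t-v_t\in[0,B]$. Put $g_t:=v_t-v_{t+1}$. By (2), $g_t\ge0$, and $\sum_{t\le T}g_t=v_1\le V_1(\emptyset)$. For a given epoch let $\theta:=\Gamma\sum_wM(w)s(w)$.

The next lemma shows that clipping discards little, and that the shifts do not much exceed the optimal cost.

**Lemma 4.** *Suppose that $\Gamma\delta\le1$, $\theta\le1/2$ and planning succeeds. Then for all $t$ in the epoch and all $w$,*
$$\hat Q_t(w)\le U_t(w)+\lambda_t+\Gamma s(w), \tag{9}$$
*and*
$$\sum_{t=t_0}^{t_1}\lambda_t\le\sum_{t=t_0}^{t_1}(g_t+\theta+\Gamma\delta). \tag{10}$$

*Proof.* By (5) and (7), for every $h\in\mathcal H(w)$ and every $\sigma$,
$$\hat Q_t(w)\le\sum_y\sigma(y)\min\{\mu(y\mid h),M(y)\}\big(c(y)+U_{t+1}(y)\big)+\Gamma s(w)+\Gamma\delta. \tag{11}$$

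We first show by backward induction that $\sum_wM(w)(U_t(w)-B-3)_+\le1$. This is clear at $t_1+1$. If it holds at $t+1$, the sum in (11) is at most $1+(B+3)+1$. Hence
$$\hat Q_t(w)\le B+6+\Gamma s(w),$$
which gives (9). If $\lambda_t=0$, the claim at $t$ follows from $G_t\le1$. If $\lambda_t=3$, then $U_t\le B+3+\Gamma s$, and the claim follows from $\theta\le1/2$.

For (10), define $z_{t_1+1}:=0$ and $z_t:=z_{t+1}+g_t+\theta+\Gamma\delta-\lambda_t$. We show by backward induction that
$$z_t\ge0\quad\text{and}\quad U_t(w)\le u_t(h)+z_t+\Gamma s(w)\quad\text{for all }w\text{ and }h\in\mathcal H(w). \tag{12}$$
This is clear at $t_1+1$. Assume it at $t+1$, and take $\sigma$ in (11) to attain the minimum in (2). If $\mu(y\mid h)>0$, then $hy\in\mathcal H(y)$, so (12) bounds $U_{t+1}(y)$. Bound the minimum in (11) by $M(y)$ in the term containing $s(y)$, and by $\mu(y\mid h)$ in the other terms. This gives
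$$\hat Q_t(w)\le u_t(h)+g_t+z_{t+1}+\theta+\Gamma\delta+\Gamma s(w)=u_t(h)+z_t+\lambda_t+\Gamma s(w). \tag{13}$$

If $\lambda_t=0$, then $z_t\ge z_{t+1}\ge0$. If $\lambda_t=3$, then $G_t>1/2\ge\theta$, so some $w$ has $\hat Q_t(w)>B+3+\Gamma s(w)$. For this $w$, (13) and $u_t\le B$ force $z_t>0$. In either case (13) now gives (12). Finally, $z_{t_0}\ge0$ is (10). ∎

**Searching One Block.** It remains to evaluate minima over plans without enumerating percepts. Let $q$ be an environment for one block and let $f:\mathcal W\to[0,K]$. On prefixes of blocks define
$$F(y):=f(y)\ \ (y\in\mathcal W),\qquad F(ua):=\sum_xq(x\mid ua)F(uax),\qquad F(u):=\min_aF(ua),$$
where $u$ consists of fewer than $n$ complete cycles. Then $F(\emptyset)=\min_\sigma\sum_y\sigma(y)q(y)f(y)$.

The following is an instance of multilevel Monte-Carlo for nested expectations [4, 5]. We include a proof.

**Lemma 5.** *For $\eta\le K$ and $\pi\le1/2$, any $F(ua)$ can be estimated within $\eta$, with failure probability at most $\pi$, from the values of $f$ on a random list of $A^{O(n)}(K/\eta)^5\ln(1/\pi)$ blocks extending $ua$. The list is generated from $q$ without reference to $f$.*

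*Proof.* We define estimators $\hat F_j$ for $j\ge-1$. Let $\hat F_{-1}:=0$. For $j\ge0$, let $\hat F_j:=f$ on complete blocks, let $\hat F_j(u):=\min_a\hat F_j(ua)$, and let
$$\hat F_j(ua):=\sum_{i=0}^j\Big[\text{mean of }16^{j-i}\text{ copies of }\hat F_i(uax)-\hat F_{i-1}(uax),\ \ x\sim q(\cdot\mid ua)\Big].$$
All copies are independent.

With $r$ cycles remaining, we claim that $\hat F_j(u)$ has root mean square error at most $K_r2^{-j}$, where $K_r:=K(13A)^{r/2}$. We also claim that it uses at most $(4A)^r32^j$ values of $f$. Both claims are clear if $r=0$ or $j=-1$.

For the inductive step, the expectation of $\hat F_j(ua)$ telescopes, so its bias is at most $K_{r-1}2^{-j}$. Each difference at level $i$ has second moment at most $9K_{r-1}^24^{-i}$. The variance is therefore at most
$$\sum_{i\le j}9K_{r-1}^24^{-i}16^{i-j}\le12K_{r-1}^24^{-j}.$$
So the mean square error of $\hat F_j(ua)$ is at most $13K_{r-1}^24^{-j}$. Taking the minimum over actions multiplies this bound by at most $A$. The number of values used is at most
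$$2A\sum_{i\le j}16^{j-i}(4A)^{r-1}32^i\le(4A)^r32^j .$$

Choose the least $j$ with $K_n2^{-j}\le\eta/2$. The error then exceeds $\eta$ with probability at most $1/4$. Take the median of $O(\ln(1/\pi))$ independent runs. ∎

**Computational Properties.** Because the lists do not depend on $f$, all previous blocks $w$ can share them. This keeps the search from branching across blocks.

**Proposition 1.** *The planner can be implemented so that, given the past, it succeeds in each epoch with probability at least $1-1/T$. The total running time is $\mathrm{poly}(T,k,A^n)$ for the $\varepsilon$-greedy agent and $\mathrm{poly}(T,k,A^n)^n$ for the greedy agent.*

*Proof.* In the epoch starting at $t_0$, use the mixture
$$q(y):=\frac1{t_0}\Big(2^{-nk}+\sum_{t<t_0}\xi(y\mid h_{t-1})\Big).$$
Its conditional probabilities are computable from queries to $\xi$, and $P(w,y)\le M(y)\le Tq(y)$. Apply Lemma 5 with $\eta=1/((2n+2)T)$ to
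$$f_{t,w}(y):=\frac{P(w,y)\,\big(c(y)+U_{t+1}(y)\big)}{q(y)}\in[0,\Gamma T].$$

For each $t$ store one fresh random string. Reuse it to generate the list $Y_t(ua)$ for any prefix $ua$ on demand. This string is independent of $U_{t+1}$. There are at most $nT|\mathcal W|^2$ triples $(t,w,ua)$. By a union bound, all their estimates are accurate with probability at least $1-1/(2T)$, using lists of length $Z=\mathrm{poly}(T,k,A^n)$.

Let $\sigma_t^w$ always choose the first action with the least estimate. Let $\hat Q_t(w)$ be the least estimate at the root, minus $\eta$. Each of the $n$ choices loses at most $2\eta$, so (7) holds.

To choose $\lambda_t$, draw blocks $w$ using uniform actions and percepts from $q$. Then $G_t$ is the mean of $A^nM(w)(\hat Q_t(w)-B-3)_+/q(w)$, which lies in $[0,A^n\Gamma T^2]$ when (7) holds. By Hoeffding's inequality, polynomially many fresh draws estimate $G_t$ within $1/4$, with failure probability at most $1/(2T^2)$. Set $\lambda_t=0$ exactly when the estimate is at most $3/4$. This gives (8).

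For the $\varepsilon$-greedy agent, any $P(w,y)$ is computable directly in polynomial time. Working backwards in $t$, store $U_{t+1}$ on the root lists $Y_t(a)$. Any further value $\hat Q_t(w)$ or $U_t(w)$ then needs only $AZ$ values of $P$. Any action needs $AZ$ values of $P$ and $U_{t+1}$. The total time is polynomial.

For the greedy agent, $P(w,y)$ also depends on the actions of earlier plans along $w$ and $y$. We compute these recursively and store every result.

To bound the work, start from the set $\Omega_0$ of all blocks observed or drawn to estimate some $G_t$. Repeatedly add the lists $Y_t(ua)$, for every $t$, every $a$ and every proper prefix $u$ of a block already present. Call the resulting set $\Omega$. Every quantity needed is a value of $M$, $P$, $\hat Q_t$ or $U_t$ with arguments in $\Omega$, or an action of $\sigma_t^w$ along $y$ with $w,y\in\Omega$. Each takes polynomial time given the others. The dependencies are acyclic: $M$ and $P$ use only earlier epochs, and level $t$ uses only these and level $t+1$ of its own epoch.

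Let $n_r$ count the prefixes of members of $\Omega$ that consist of at most $r$ complete cycles. A prefix of $r$ cycles first appears either in $\Omega_0$ or in a list attached to a shorter prefix. So $n_0=1$ and
$$n_r\le|\Omega_0|+(1+TAZ)\,n_{r-1}.$$
Hence $|\Omega|\le(1+|\Omega_0|+TAZ)^n$, which gives the stated time. ∎

## 5 Putting It All Together

**The Regret Bound.** Both agents take $\xi$, $n$, $T$, $B$ and $m$ as input. Each epoch forms the model of Definition 3 and plans as in Proposition 1.

**Theorem 1.** *Let $\mu$ be any environment, with capacity at most $C$, span bound $B$ and residual memory $\delta$. Let $\xi$ be any model with redundancy at most $R$. Then both agents satisfy*
$$\mathrm{Reg}=O\Big(B\Big[\frac{TR'}m+mC\ln T+(\delta+\varepsilon)T\Big]\Big) \tag{14}$$
*with an absolute constant. In particular, for suitable $m$ and $\varepsilon$:*

1. *The greedy agent runs in time $\mathrm{poly}(T,k,A^n)^n$ and has*
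$$\mathrm{Reg}=O\big(B\sqrt{CRT\ln T}+B\delta T\big).$$
2. *The $\varepsilon$-greedy agent runs in time $\mathrm{poly}(T,k,A^n)$ and has*
$$\mathrm{Reg}=O\big(B(A^{2n}CR\ln T)^{1/3}T^{2/3}+B\delta T\big).$$

*Proof.* Since $\mathrm{Reg}\le T$ and $\Gamma\le8B$, we may assume that $\Gamma\delta\le1$ and $mC\ln T\le T$.

Call an epoch *good* if it is not the first, planning succeeds, and $\theta\le1/2$. This is determined by the seed and the history before the epoch. The first epoch costs at most $m$. Epochs in which planning fails cost at most $1$ in total expectation. An epoch with $\theta>1/2$ costs at most $2\theta$ per block.

In a good epoch, put
$$X_t:=c(w_t)+U_{t+1}(w_t)-U_t(w_{t-1})-\lambda_t\le\Gamma .$$
Telescoping and (10) give
$$\sum_{t=t_0}^{t_1}c(w_t)\le\Gamma+\sum_{t=t_0}^{t_1}\big(g_t+\theta+\Gamma\delta+X_t\big). \tag{15}$$
We use $X_t\le\Gamma$ if $t=t_0$, or if block $t$ or $t-1$ is exploratory. The expected number of such blocks is at most $\lceil T/m\rceil+3\varepsilon T$.

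Consider any other block $t$ of a good epoch, and condition on the seed. By (6), (7), (9) and $X_t\le\Gamma$,
$$\mathbb E[X_t\mid h_{t-1}]\le\frac1T+\Gamma\big(\delta+\kappa_t+o_t+\phi_t(w_{t-1})\big),$$
where
$$\phi_t(w):=\min\Big\{1,\ 2s(w)+2\sum_y\sigma_t^w(y)\,\mu^+(y\mid w)\,b(w,y)\Big\}.$$
Here we used $\sum_y\sigma_t(y)(\mu(y\mid h_{t-1})-M(y))_+\le\kappa_t+o_t$.

The function $\phi_t$ is fixed at the start of the epoch, and block $t-1$ follows $\sigma_{t-1}$. Since $0\le\phi_t\le1$ and the masks dominate the plans,
$$\mathbb E[\phi_t(w_{t-1})\mid h_{t-2}]\le\kappa_{t-1}+o_{t-1}+\sum_w\min\{p_{t-1}(w),M(w)\}\,\phi_t(w)\le\kappa_{t-1}+o_{t-1}+\frac{2\theta}\Gamma+2\beta_{t-1}.$$

Now sum over all epochs. We have $g_t\ge0$ and $\sum_tg_t\le V_1(\emptyset)$, and $\theta\le\Gamma\mathcal E/m$ by (4). Therefore
$$\mathrm{Reg}\le m+2+\Gamma\Big(2\Big\lceil\frac Tm\Big\rceil+\frac{3T}m\,\mathbb E\,\mathcal E+(2\delta+3\varepsilon)T+2\,\mathbb E\sum_t(\kappa_t+o_t+\beta_t)\Big).$$
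Apply Lemma 3, using $2\sqrt{T\mathcal E}\le T\mathcal E/m+m$ and $A^n\ln T\le C\ln T\le T/m$. Lemma 1 then gives (14).

For part 1 take $m=\lceil\sqrt{RT/(C\ln T)}\rceil$. For part 2 take $\varepsilon=(A^{2n}CR\ln T/T)^{1/3}$ and $m=\lceil\varepsilon T/(C\ln T)\rceil$. We may assume $CR\ln T\le T$ in the first case and $\varepsilon\le1$ in the second, as otherwise the bounds are trivial. The running times are those of Proposition 1. ∎

The values of $C$ and $R$ are needed only for tuning. With $m=\lceil\sqrt T\rceil$, the greedy agent has regret $O(B(R+C\ln T)\sqrt T+B\delta T)$.

**Context Tree Weighting.** We now apply the theorem to the model class of [1]. Each of the $k$ percept bits is generated by its own prediction suffix tree. The bit's probability is determined by the unique leaf context that is a suffix of the binary history. Let the trees have $L$ leaves in total, and let each context reach back at most $n$ cycles before the current one. Histories are padded with a fixed initial context.

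**Corollary 1.** *Let $\xi$ be FAC-CTW with a context depth covering $n+1$ cycles. In every such environment, the greedy agent has regret $\tilde O(BA^nL^{3/2}\sqrt T)$. The $\varepsilon$-greedy agent has expected average reward within $\alpha$ of optimal for a lifetime $T=\tilde O(B^3L^3A^{4n}/\alpha^3)$, and its total running time is $\mathrm{poly}(B,L,A^n,1/\alpha)$.*

*Proof.* The environment is stationary and $n$-Markov, so $\delta=0$.

On every sequence of $t$ predicted bits, the code length of CTW exceeds that of a tree with $L_j$ leaves by at most $2L_j+L_j(\frac12\log_2t+1)$ bits [6]. Applying this to each factor, as in [1], gives $R=O(L\ln(nT))$. The bound holds for each sequence, so it covers adaptive policies.

Write contexts in chronological order. The law $\mu(\cdot\mid h)$ is determined by which prefixes of leaf contexts are suffixes of the binary history. That set is determined by its longest member. Each context has length less than $L$, so there are at most $L^2$ such prefixes and at most $L^2$ distinct laws. By (1), $C\le L^2A^{2n}$.

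Queries to FAC-CTW take polynomial time, and $k\le L$. Now apply Theorem 1. ∎

By comparison, treating windows as Markov states gives an MDP with as many as $(A2^k)^n$ reachable states, even when $L$ is small.

**Relationship to AIXI.** Any mixture that gives $\mu$ prior weight $w_0^\mu$ has redundancy at most $1+\ln(1/w_0^\mu)$. For AIXI's mixture, normalised to a measure, this is at most $1+K(\mu)\ln2$ for every computable $\mu$, where $K$ is Kolmogorov complexity. Theorem 1 thus gives an agent that runs in polynomial time relative to universal prediction, with regret governed by the Kolmogorov complexity of the environment.

**Environments with Unbounded Memory.** In a POMDP with $S$ states, $\mu(y\mid h)$ is at most the sum of the probabilities of $y$ from the $S$ states. Hence $C\le SA^{2n}$ for every $n$. Suppose also that $\delta\le e^{-n/\tau}$, and that $B$ bounds the span for all $n$ and $T$. Taking $n=\lceil\tau\ln(B/\alpha)\rceil$ makes $B\delta\le\alpha$. For fixed $A$ and $\tau$, the quantity $A^n$ is then polynomial in $B/\alpha$. A model with $R\le R_0\ln T$ therefore yields average regret $O(\alpha)$ in time $\mathrm{poly}(S,B,R_0,k,1/\alpha)$.

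## 6 Lower Bounds

**Optimality of the Regret Bound.** The product $CRT$ in Theorem 1 cannot be improved beyond logarithmic factors, even with unlimited computation.

**Theorem 2.** *Let $S=2^d\ge16$, let $D\ge S$ and $j\ge4\ln D$ be integers, and let $T=(d+1)Sj/4$. There is a class of environments with $n=1$, $A=2$, $\delta=0$, $B=1$ and $C\le8S$, and one model with redundancy at most $R=\ln(SD)$ in all of them, such that every agent has*
$$\mathrm{Reg}\ge\frac3{64}\sqrt{\frac{SRT}{d+1}}$$
*in some member of the class.*

*Proof.* Life consists of $T'=Sj/4$ rounds. In each round the first $d$ actions choose a leaf of a binary tree, with the current node observed and all rewards equal to $1/2$. At the leaf the agent also sees a fresh uniform $z\in\{\pm1\}^D$. It takes an action $a\in\{\pm1\}$, receives a reward $r\in\{0,1\}$ and returns to the root.

In environment $(\ell,i)$, this reward has mean $\frac12+\Delta az_i$ at leaf $\ell$ and mean $\frac12$ elsewhere. Here $\Delta^2:=\ln(D/4)/(4j)\le1/16$. Let $\xi$ be the uniform mixture of these $SD$ environments. For each action, $\nu$ has mass at most $1$ at each non-root node and at most $2$ at the root, so $C\le8S$. Optimal values differ by at most $2\Delta\le1$.

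Run the agent in the null environment, where every reward has mean $\frac12$. By Markov's inequality, some leaf $\ell$ is visited at least $j$ times with probability at most $1/4$. Stop the process on its $j$-th arrival at $\ell$, or at the end of life.

The likelihood ratio $L_i$ of environment $(\ell,i)$ is the product of $1+2\Delta az_i(2r-1)$ over completed visits to $\ell$. Given $z$ and $a$, the product of the factors for $i$ and $i'$ has null expectation $1+4\Delta^2z_iz_{i'}$. Hence $\mathbb E_0L_iL_{i'}=1$ for $i\ne i'$, and $\mathbb E_0L_i^2\le e^{4\Delta^2j}=D/4$.

The mixture over $i$ is thus within $\chi^2$-divergence $1/4$ of the null, and so within total variation distance $1/4$. For some $i$, leaf $\ell$ is visited fewer than $j\le T'/4$ times with probability at least $1/2$. The regret is then at least $\frac38\Delta T'$. Since $\ln(D/4)\ge R/4$, the claim follows. ∎

**Dependence on Memory.** Exponential dependence on $n$ is also necessary, by the standard combination lock (compare [7]). Give a reward only when the last $n$ actions spell a secret word. The uniform mixture over words has redundancy at most $1+n\ln A$. Yet for a random word, any agent finds a reward within $t$ cycles with probability at most $tA^{-n}$.

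**Sampling Is Not Enough.** Our planner uses the probabilities that $\xi$ assigns to percepts. The ρUCT planner uses only samples from $\xi$. The difference is exponential, even with a perfect model.

**Theorem 3.** *For every $H$ there is a class of environments with $n=1$, $A=2$, $\delta=0$ and $k,B,C=O(H)$ with the following property. Let $\xi=\mu$, and let $T$ be a multiple of $2H$. Suppose that an agent accesses $\xi$ only by sampling next percepts at histories of its choice. If its samples and real cycles together number at most $2^{H/2}$, then it has $\mathrm{Reg}\ge(\frac12-O(2^{-H/2}))T$ in some member of the class.*

On the same class, our greedy agent has regret $O(H^{3/2}\sqrt{T\ln T})$ in time $\mathrm{poly}(T,H)$.

*Proof.* A state consists of a position in $\{0,\dots,2H-1\}$, a status (good or bad), and an index in $\{1,\dots,4^H\}$. The position advances cyclically, starting at $0$. Each transition draws a fresh uniform index, and position $0$ is always entered with good status.

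Each state at a position below $H$ has an independently chosen random correct action. The other action makes the status bad until the next return to position $0$. Good states at positions $H$ and above give reward $1$, and all others give $0$. The agent observes the state through a uniformly random injection into labels of $4H$ bits. An invalid label leads to position $0$.

For each action there are at most $4H$ distinct next-percept laws, so $C\le16H$. Mistakes are forgotten within $2H$ cycles, so $B=O(H)$. The optimal total reward is $T/2$.

Treat real cycles as samples, and let $Z\le2^{H/2}$ bound their combined number. Consider an ideal experiment in which every sample creates a new state, with an independent uniform label and an independent correct action. In it, any label not previously returned is invalid. Revealing the injection only as needed couples the real and ideal experiments, unless an index repeats, the agent guesses an unseen valid label, or a new ideal label equals one already returned or guessed. These events have total probability
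$$O\big(Z^24^{-H}+ZH4^{-H}\big)=O(2^{-H}).$$

In the ideal experiment, run the agent with all rewards reported as zero. Its choices are then independent of the correct actions. Each sampled state at position $H$ is good with probability $2^{-H}$. This run agrees with the ideal experiment until the first reward, so a reward is seen with probability at most $Z2^{-H}$. The expected total reward, averaged over the class, is therefore $O(2^{-H/2}T)$. ∎

## 7 Discussion

**Related Work.** For history-based agents, Active-LZ [8] is asymptotically optimal in $n$-Markov environments. Lattimore, Hutter and Sunehag [9] give sample complexity roughly linear in the number of candidate environments. The closest result on short memory is that of Efroni, Jin, Krishnamurthy and Miryoosefi [7]. Their sample complexity for $n$-step decodable POMDPs scales with $A^n$ and does not depend on the number of observations. It requires episodic resets and an optimistic search over a value function class, and comes with no polynomial running time.

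Reductions from control to estimation have been studied extensively. The general scheme of Foster et al. [10] solves a minimax problem over the model class in each round. Amortila, Foster and Krishnamurthy [11] explore coverable MDPs using estimation and policy optimisation oracles. Hu, Qian and Simchi-Levi [12] obtain $\sqrt T$ regret with few calls to such oracles. Algorithms for episodic low-rank MDPs [13, 14, 15] work with a fitted low-rank model. For episodic Block MDPs, improper regression suffices [16].

Theorem 1 differs from these efficient reductions in that neither the environment nor the predictor need be Markov, there is a single life, and the planning is carried out by the algorithm itself. To our knowledge, no earlier result gives the guarantee of Corollary 1.

Several ingredients come from earlier work. The capacity is a Shtarkov sum [17], and a multi-step form of pushforward coverability (see [11]). Lemma 3 is a potential argument of the kind used for coverability by Xie et al. [18]. Treating unknown transitions as ideal goes back to R-max [3], and optimism that holds only on average appears in [14]. Truncation of the span follows [19]. Sharing importance-weighted samples between states is due to Rust [20] and to Broadie and Glasserman [21]. Theorem 3 is in the spirit of the sampling lower bound of Kearns, Mansour and Ng [22], with the capacity kept small. Deriving counts from a density model was proposed by Bellemare et al. [23], whose pseudo-counts are defined differently.

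**Limitations.** Our agents are not Bayes-optimal, and we make no claim about the exact expectimax policy for $\xi$. They need a span bound and a choice of $n$. The residual memory is a worst case over windows, so it can be large in POMDPs that forget only on typical trajectories. The running times are polynomials of high degree, in a model with exact arithmetic. Finally, we obtain $\sqrt T$ regret in polynomial time only for fixed $n$. Whether it is attainable in time polynomial in $T$, $k$ and $A^n$ remains open.

## 8 Conclusion

In environments with short memory, small capacity and recoverable mistakes, efficient prediction is sufficient for efficient reinforcement learning. The predictor's own past forecasts provide both the counts needed to explore and the sampling distribution needed to plan. Any improvement in the redundancy of an environment model therefore carries over directly to a guarantee on behaviour.

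## References

[1] J. Veness, K. S. Ng, M. Hutter, W. Uther, D. Silver. A Monte-Carlo AIXI approximation. *JAIR* 40, 2011. arXiv:0909.0801.

[2] M. Hutter. *Universal Artificial Intelligence*. Springer, 2005.

[3] R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3, 2002.

[4] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research* 56, 2008.

[5] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

[6] F. Willems, Y. Shtarkov, T. Tjalkens. The context-tree weighting method: basic properties. *IEEE Trans. Information Theory* 41, 1995.

[7] Y. Efroni, C. Jin, A. Krishnamurthy, S. Miryoosefi. Provable reinforcement learning with a short-term memory. arXiv:2202.03983, 2022.

[8] V. Farias, C. Moallemi, B. Van Roy, T. Weissman. Universal reinforcement learning. *IEEE Trans. Information Theory* 56, 2010.

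[9] T. Lattimore, M. Hutter, P. Sunehag. The sample-complexity of general reinforcement learning. *ICML*, 2013.

[10] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[11] P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.

[12] H. Hu, J. Qian, D. Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393, 2026.

[13] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: structural complexity and representation learning of low rank MDPs. arXiv:2006.10814, 2020.

[14] M. Uehara, X. Zhang, W. Sun. Representation learning for online and offline RL in low-rank MDPs. *ICLR*, 2022.

[15] Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.

[16] D. Rohatgi, D. Foster. Necessary and sufficient oracles: toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.

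[17] Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission* 23, 1987.

[18] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

[19] R. Fruit, M. Pirotta, A. Lazaric, R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.

[20] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica* 65, 1997.

[21] M. Broadie, P. Glasserman. A stochastic mesh method for pricing high-dimensional American options. *J. Computational Finance* 7, 2004.

[22] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.

[23] M. Bellemare, S. Srinivasan, G. Ostrovski, T. Schaul, D. Saxton, R. Munos. Unifying count-based exploration and intrinsic motivation. *NIPS*, 2016.
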